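\documentclass[onecolumn,11pt,aps,nofootinbib,tightenlines]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the limits of the quantum Chebyshev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The quantum Chebyshev inequality of Sharma and Warsi bounds the hockey-stick divergence through the variance of the observable $\log\rho-\log\sigma$. We ask what is gained by knowing the whole distribution of this observable, which determines the divergence when the states commute. For every finitely supported distribution of positive variance, we construct states that attain the Chebyshev bound to leading order as the threshold grows. The $1/n$ decay of the bound, with its constant, persists when the distribution is exactly that of a sum of $n$ i.i.d.\ finitely valued terms, and no other absolute moment can replace the second one. In the limit of large fluctuations, assuming that the rescaled distributions converge together with their variances and lower endpoints, we determine all the information spectra that can occur and the optimal tail bound. A Gaussian limit allows every centered spectrum of no larger variance. A limit that is bounded below imposes a one-parameter family of further constraints, and these improve the Cantelli form of the inequality exactly below an explicit threshold. We then give channels, not memoryless, whose information density is arbitrarily close to an i.i.d.\ sum and which attain the one-shot Wolfowitz-like converses to leading order. This holds at every positive rate gap for classical information and at large enough gaps for quantum information.
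\end{abstract}

\maketitle

\section{Introduction}

Wolfowitz proved the strong converse for classical channels by applying Chebyshev's inequality to the information density \cite{wolfowitz}. The resulting bound on the success probability decays as $1/n$. This slow decay is an artifact of keeping only two moments. The distribution of the information density determines the underlying hypothesis test completely, and using more of it gives exponential bounds and the normal approximation \cite{ppv}.

Sharma and Warsi found a quantum version of the argument \cite{sw}. They introduced the non-commutative hockey-stick divergence and proved a quantum Chebyshev inequality for it. If the observable $\log\rho-\log\sigma$ has mean $D$ and variance $V$ in the state $\rho$, then for $x>0$,
\begin{equation}
\label{cheb}
\tr(\rho-\e^{D+x}\sigma)^+\le \frac{V}{x^2}.
\end{equation}
This gave Wolfowitz-like converses for both classical and quantum information. Cheng and Hsieh used the inequality in their study of moderate deviations \cite{ch}. Wilde recently sharpened the right side to the Cantelli form $V/(V+x^2)$ and used it to prove a strong converse, with $1/n$ decay, for the pure-loss channel \cite{wilde}.

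Stronger tail bounds are known, but they use other data. Some use the Nussbaum--Szko{\l}a distributions, or equivalently the relative modular operator \cite{ns,li,th,dpr}. Others use R\'enyi or layer cake divergences \cite{lhc}. The exponential strong converses now available for finite-dimensional memoryless channels \cite{kondra,ct,bt} also proceed by other routes. One may therefore ask whether the argument of Sharma and Warsi can be upgraded in the classical way, by proving that $\log\rho-\log\sigma$ has higher moments, Gaussian tails or a central limit. The familiar two-point example for Cantelli's inequality does not settle this, since its distribution is tailored to the threshold.

We answer the question by prescribing the entire distribution of the observable and optimizing over the states.

\begin{enumerate}
\item For every finitely supported distribution with $V>0$, the supremum of the left side of \eqref{cheb} is $(1+o(1))V/x^2$ as $x\to\infty$. For its $n$-fold convolution and $x=n\delta$, the supremum is $(1+o(1))V/(n\delta^2)$, where commuting states would give exponential decay. The analogue of \eqref{cheb} for the $p$-th absolute moment fails, with any constant, for every $p\ne2$.
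\item When the fluctuations grow, and the rescaled distributions converge with their variances and lower endpoints, we characterize the possible limits of the information spectrum. The constraints are the mean, the lower endpoint, and the expectations of the operator convex functions $y^2/(1+sy)$. If the limit is unbounded below, only the mean and the variance remain. So a central limit theorem for the observable says nothing about second-order asymptotics beyond these two moments.
\item Under the same assumptions we find the optimal tail bound. It is strictly smaller than Wilde's exactly when the limit is bounded below and the rescaled threshold $t>0$ satisfies $t-V/t<\kappa/V$, where $\kappa$ is the third central moment.
\end{enumerate}

Our examples are nearly pure states. Their small eigenvalues hardly affect any test, but they control the distribution of $\log\rho-\log\sigma$. The new upper bounds come from a resolvent estimate, which uses the idea behind the energy--entropy inequalities for Gibbs states \cite{br}. To show that these bounds are the only ones, we use Ameur's interpolation theorem for Hilbert couples \cite{ameur}. When the fluctuations and the threshold both stay bounded, we obtain bounds but not the exact optimum.

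Section \ref{sec-def} sets up the problem and the basic construction. Section \ref{sec-wolf} proves the first result, and Section \ref{sec-spec} proves the other two. In Section \ref{sec-chan} we turn the examples into channels and codes. The lemmas are proved in the Appendix.

Logarithms are natural and quantum systems are finite dimensional. The positive part of a Hermitian matrix $X$ is $X^+$. A law is a probability measure on the real line. It is centered if its mean is zero, and finite if its support is finite. Convergence of laws is weak convergence. We write $\mu^{*n}$ for the $n$-fold convolution of $\mu$, and $\lambda\cdot\mu$ for its image under $y\mapsto\lambda y$. For a Hermitian matrix $B$ with rows indexed from $0$, the distribution of $B$ in the basis state $\ket{0}$ is denoted by $\nu_B$.

\section{Information density operator}
\label{sec-def}

By a \emph{pair} we mean a positive definite density matrix $\rho$ and a positive definite matrix $\sigma$ on the same space. Put
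\begin{equation}
D:=\tr\rho(\log\rho-\log\sigma),\qquad
L:=\log\rho-\log\sigma-D,\qquad
E(x):=\tr(\rho-\e^{D+x}\sigma)^+ .
\end{equation}
The \emph{law of the pair} is the distribution of the outcome when $L$ is measured in the state $\rho$. It is finite and centered. Multiplying $\sigma$ by a constant changes neither $L$ nor $E$. We may therefore take $\sigma$ to be a state, or arrange that $D=0$, as convenient.

Let $P_x$ be the projector onto the strictly positive part of $\rho-\e^{D+x}\sigma$. Since $\e^{D+x}\tr\sigma P_x\le1$, we have $E(x)\le\tr\rho P_x\le E(z)+\e^{z-x}$ for all $z$. Hence the asymptotic statements below hold equally for the information spectrum $\tr\rho P_x$ of Ref.~\cite{nh}.

For a finite centered law $\mu$, define
\begin{equation}
\cE(\mu,x):=\sup\{E(x):(\rho,\sigma)\text{ is a pair with law }\mu\},
\end{equation}
where all dimensions are allowed. This is the best bound on the hockey-stick divergence that can be deduced from $\mu$. If $\mu$ has variance $V$, then Proposition 1 of Ref.~\cite{wilde} states that
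\begin{equation}
\label{cantelli}
\cE(\mu,x)\le\frac{V}{V+x^2},\qquad x>0 .
\end{equation}

\subsection{Derived quantities}

Let $\rho=\sum_i a_i\ket{e_i}\bra{e_i}$ and $\sigma=\sum_j b_j\ket{f_j}\bra{f_j}$ be spectral decompositions. The centered Nussbaum--Szko{\l}a variable $Z$ takes the value $\log(a_i/b_j)-D$ with probability $a_i|\langle e_i|f_j\rangle|^2$. The following facts are known \cite{ns,li}. We include their short proofs.

\begin{lemma}
\label{lem-ns}
For any pair, $\Ex Z=0$ and $\Ex Z^2=\tr\rho L^2$. For all real $x$ and $z$,
\begin{equation}
\label{sandwich}
\Pr\{Z\ge z\}-\e^{x-z}\le E(x)\le\Pr\{Z>z\}+\e^{z-x}.
\end{equation}
\end{lemma}

Our problem is thus to find how far the law of $Z$ can be from that of $L$.

\subsection{Pairs with a prescribed law}

The first step adds a commuting block that makes the law exact.

\begin{lemma}
\label{lem-complete}
Let $\mu$ be a finite centered law and $K>0$. Let $A=\sum_{y\in\supp\mu}y\,\Pi_y$ be a Hermitian matrix with spectral projectors $\Pi_y$, and let $H$ be a Hermitian matrix such that $r_y:=K\mu(y)-\tr\Pi_y\e^{-H}>0$ for all $y\in\supp\mu$. Then
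\begin{equation}
\label{completion}
\rho=\frac1K\left[\e^{-H}\oplus\diag(r_y)\right],\qquad
\sigma=\frac1K\left[\e^{-H-A}\oplus\diag(\e^{-y}r_y)\right]
\end{equation}
is a pair with law $\mu$ and $D=0$. If $H\psi=0$ for a unit vector $\psi$, then the law of $Z$ is at least $1/K$ times the distribution of $H+A$ in $\psi$.
\end{lemma}

The second step takes $H$ to be very large outside a chosen subspace. The variable $Z$ then sees only the compression of $A$ to that subspace.

\begin{lemma}
\label{lem-compress}
Let $\mu$ be a finite centered law. Let $u_0,\dots,u_r$ be orthonormal in $L^2(\mu;\bC^k)$, with $u_0$ a constant function, and let $h_0=0,h_1,\dots,h_r$ be real. Put
\begin{equation}
B_{ij}=\int y\,\langle u_i(y),u_j(y)\rangle\,d\mu+h_j\delta_{ij},
\qquad\text{and let}\qquad
K>\max_{y\in\supp\mu}\sum_{j=0}^r\e^{-h_j}|u_j(y)|^2 .
\end{equation}
Then there are laws $\beta$ arbitrarily close to $\nu_B$ with the following property. For some pair with law $\mu$, the law of $Z$ is at least $\beta/K$.
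\end{lemma}

\section{Wolfowitz bound for a prescribed law}
\label{sec-wolf}

\begin{theorem}
\label{thm-oneshot}
Let $\mu$ be a finite centered law on $[-R,R]$ with variance $V>0$ and third moment $\kappa$. For $0<x\le t$, put $g=t-V/t-\kappa/V$. Then
\begin{equation}
\label{oneshot}
\frac{1}{1+\e^{-g}R^2/V}\cdot\frac{V}{V+t^2}-\e^{x-t}
\;\le\;\cE(\mu,x)\;\le\;\frac{V}{V+x^2}.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is \eqref{cantelli}. For the lower bound, use Lemma \ref{lem-compress} with $k=r=1$, $u_0=1$, $u_1=y/\sqrt V$ and $h_1=g$. Any $K>1+\e^{-g}R^2/V$ is allowed, and
\begin{equation}
B=\begin{pmatrix}0&\sqrt V\\ \sqrt V&t-V/t\end{pmatrix}.
\end{equation}
The eigenvalues of $B$ are $t$ and $-V/t$. Since $\nu_B$ is centered, it gives mass $V/(V+t^2)$ to $t$. For any $z<t$, the first inequality in \eqref{sandwich} now yields
\begin{equation}
\cE(\mu,x)\ge\frac1K\cdot\frac{V}{V+t^2}-\e^{x-z}.
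\end{equation}
Let $z$ increase to $t$ and $K$ decrease to $1+\e^{-g}R^2/V$.
\end{proof}

\begin{corollary}
\label{cor-wolf}
Let $\mu$ be a finite centered law with variance $V>0$, and let $\delta>0$. Then
\begin{equation}
\label{tight}
\lim_{x\to\infty}x^2\,\cE(\mu,x)=V,\qquad
\lim_{n\to\infty}n\,\cE(\mu^{*n},n\delta)=\frac{V}{\delta^2}.
\end{equation}
Moreover, for $p>0$, there is a constant $C$ such that $E(x)\le Cx^{-p}\,\tr\rho|L|^p$ for all pairs and all $x\ge1$ if and only if $p=2$.
\end{corollary}

\begin{proof}
For the first limit take $t=x+3\log x$ in \eqref{oneshot}. For the second, the parameters of $\mu^{*n}$ are $nR$, $nV$ and $n\kappa$. Take $t=n\delta+2\log n$, so that $g=n\delta+O(\log n)$ and $\e^{x-t}=n^{-2}$.

The case $p=2$ is \eqref{cheb}, and the first limit excludes $p>2$. For $p<2$ and $R\ge1$, consider the centered law $\mu_R$ on $\{-R,1/R\}$. It has variance $1$ and third moment $1/R-R$. With $x=1$ and $t=10$, Theorem \ref{thm-oneshot} gives
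\begin{equation}
\liminf_{R\to\infty}\cE(\mu_R,1)\ge\frac1{101}-\e^{-9}>0 .
\end{equation}
On the other hand, $\int|y|^p\,d\mu_R\le R^{p-2}+R^{-p}\to0$.
\end{proof}

Note that a commuting pair with law $\mu$ has $E(x)=0$ for $x\ge R$. It is well known that $\log\rho\le\log\sigma+c$ does not imply $\rho\le\e^c\sigma$ \cite{bhatia}. The first limit in \eqref{tight} shows that this failure is asymptotically as large as the variance permits.

\section{Information spectrum for a prescribed law}
\label{sec-spec}

We now consider thresholds of the same order as the fluctuations. Throughout this section we fix numbers $\lambda_n\to\infty$ and finite centered laws $\mu_n$ such that
\begin{equation}
\label{assume}
\mu_n\to\mu,\qquad
\int y^2d\mu_n\to V:=\int y^2d\mu\in(0,\infty),\qquad
\min\supp\mu_n\to m:=\inf\supp\mu .
\end{equation}
Then $\mu$ is centered and $-\infty\le m<0$. One example is a constant sequence $\mu_n$. Another is the sequence of laws of sums of $n$ i.i.d.\ centered, finitely valued, non-constant terms, divided by $\lambda_n=\sqrt n$. There $\mu$ is Gaussian and $m=-\infty$.

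Call a law $\nu$ \emph{attainable} if there are pairs with laws exactly $\lambda_n\cdot\mu_n$ whose functions $E_n$ satisfy
\begin{equation}
E_n(\lambda_nt)\to\nu\big((t,\infty)\big)
\end{equation}
whenever $t$ is not an atom of $\nu$. By \eqref{sandwich} with $z=x\pm\sqrt{\lambda_n}$, this holds if and only if the law of $Z_n/\lambda_n$ converges to $\nu$.

Let $J=[0,1/|m|)$ if $m$ is finite, and $J=\{0\}$ if $m=-\infty$. For $s\in J$ and a law $\nu$ with no mass below $m$, define
\begin{equation}
V_s(\nu):=\int\frac{y^2}{1+sy}\,d\nu .
\end{equation}

\begin{theorem}
\label{thm-spec}
Assume \eqref{assume}. A law $\nu$ is attainable if and only if it is centered, has no mass below $m$, and satisfies
\begin{equation}
\label{admissible}
V_s(\nu)\le V_s(\mu)\qquad\text{for all }s\in J .
\end{equation}
In particular, if $\mu$ is unbounded below, the attainable laws are exactly the centered laws of variance at most $V$.
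\end{theorem}

Both halves of the proof use the identity
\begin{equation}
\label{resolvent}
\frac{1}{y+1/s}=s-s^2y+s^3\,\frac{y^2}{1+sy},\qquad s>0,\quad y>-1/s .
\end{equation}

\subsection{Converse}

The constraints with $s>0$ come from the following one-shot inequality, which does not depend on the dimension.

\begin{lemma}
\label{lem-res}
Consider a pair with law $\pi$ and $L\ge-\ell$, where $\ell>0$. Put $\tilde Z=|Z+\ell|-\ell$. Then $\tilde Z\ge\max\{Z,-\ell\}$ and $0\le\Ex\tilde Z\le1$. For $0<s<1/\ell$,
\begin{equation}
\label{resbound}
\Ex\,\frac{\tilde Z^2}{1+s\tilde Z}\le\int\frac{y^2}{1+sy}\,d\pi+\frac{2}{s(1-s\ell)^2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of necessity in Theorem \ref{thm-spec}]
Suppose that the law of $Z_n/\lambda_n$ converges to $\nu$. By Lemma \ref{lem-ns}, these variables are centered and their variances tend to $V$. Uniform integrability shows that $\nu$ is centered, and Fatou's lemma gives $V_0(\nu)\le V$. This settles the case $m=-\infty$.

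Let $m$ be finite. Put $m_n=\min\supp\mu_n$ and use Lemma \ref{lem-res} with $\ell=\lambda_n|m_n|$. Since $\Ex|\tilde Z_n-Z_n|\le1$, the law $\tilde\nu_n$ of $\tilde Z_n/\lambda_n$ also converges to $\nu$. It has no mass below $m_n$, so $\nu$ has none below $m$. For $0<s<1/|m|$ and large $n$, apply \eqref{resbound} with $s/\lambda_n$ in place of $s$ and divide by $\lambda_n^2$ to get
\begin{equation}
\int\frac{y^2}{1+sy}\,d\tilde\nu_n\le\int\frac{y^2}{1+sy}\,d\mu_n+\frac{2}{\lambda_ns(1-s|m_n|)^2}.
\end{equation}
The integrand is continuous, non-negative and of linear growth on a neighborhood of $[m,\infty)$. Hence the right side tends to $V_s(\mu)$, and Fatou's lemma gives \eqref{admissible}.
\end{proof}

\subsection{Achievability}

We need the limiting form of Lemma \ref{lem-compress}.

\begin{lemma}
\label{lem-model}
The set of attainable laws is closed. Let $u_0,\dots,u_r$ be orthonormal in $L^2(\mu;\bC^k)$, with $u_0$ constant and $\int|y|\,|u_j|^2d\mu<\infty$ for all $j$. Let $h\ge0$ be a matrix with $h\ket{0}=0$. Then $\nu_B$ is attainable for
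\begin{equation}
B_{ij}=\int y\,\langle u_i,u_j\rangle\,d\mu+h_{ij}.
\end{equation}
\end{lemma}

We also use Ameur's theorem \cite{ameur}. It says that if the quadratic $K$-functional of a vector in one regular Hilbert couple dominates that of a vector in another, then a contraction of the couples maps the first vector to the second. We need it for constant functions in weighted $L^2$ spaces, where it reads as follows.

\begin{lemma}[Ameur, 2003 \cite{ameur}]
\label{lem-ameur}
Let $\mu,\nu$ be laws. Let $\omega$ be a function that is integrable for both and bounded below by a positive constant on their supports. Suppose that
\begin{equation}
\label{kfun}
\int\frac{\tau\omega}{1+\tau\omega}\,d\mu\le\int\frac{\tau\omega}{1+\tau\omega}\,d\nu\qquad\text{for all }\tau>0 .
\end{equation}
Then there is a linear map $W$ with $W1=1$ that is a contraction both from $L^2(\nu)$ to $L^2(\mu)$ and from $L^2(\omega\,d\nu)$ to $L^2(\omega\,d\mu)$.
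\end{lemma}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm-spec}]
Partition the line into finitely many intervals and move the $\nu$-mass of each to its conditional mean. The hypotheses are preserved, because $y^2/(1+sy)$ is convex. Such laws approximate $\nu$, so by closedness we may assume that $\nu$ has $r+1$ atoms. The case $r=0$ is immediate from Lemma \ref{lem-model}, so let $r\ge1$.

Put $v=V_0(\nu)$. Choose an orthonormal basis $\phi_0,\dots,\phi_r$ of $L^2(\nu)$ with $\phi_0=1$ and $\phi_1=y/\sqrt v$. Let $G$ be the matrix of multiplication by $y$ in this basis. Then $\nu_G=\nu$, and the first row of $G$ is $(0,\sqrt v,0,\dots,0)$.

Let $w$ be the indicator of a bounded interval of positive $\mu$-mass, normalized in $L^2(\mu)$. Put $y_0=\int yw^2d\mu$. By the choice of the interval we can let $y_0$ tend to $m$.

\emph{Case $m=-\infty$.} After shrinking $\nu$ slightly, we may assume that $v<V$. Truncating $y$ gives a bounded real function $q$ with
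\begin{equation}
\int q\,d\mu=0,\qquad\int q^2d\mu=1,\qquad\zeta:=\int yq\,d\mu>\sqrt v .
\end{equation}
Put $\theta=\sqrt v/\zeta<1$. The $\bC^{r+1}$-valued functions
\begin{equation}
u_0=\ket0,\qquad u_1=\theta q\ket0+\sqrt{1-\theta^2}\,w\ket1,\qquad u_j=w\ket j\quad(j\ge2)
\end{equation}
are orthonormal. The matrix $G'_{ij}=\int y\langle u_i,u_j\rangle d\mu$ has the same first row and column as $G$. Its remaining block is diagonal, with entries $\theta^2\int yq^2d\mu+(1-\theta^2)y_0$ and $y_0,\dots,y_0$. If $y_0$ is negative enough, then $h=G-G'\ge0$ and $h\ket0=0$. Lemma \ref{lem-model} shows that $\nu$ is attainable.

\emph{Case $m>-\infty$.} Fix $c<m$ and put $\omega=y-c$. For $\tau>0$,
\begin{equation}
\frac{\tau\omega}{1+\tau\omega}=1-\frac1\tau\cdot\frac1{y+1/s},\qquad\text{where }\frac1s=\frac1\tau-c>|m| .
\end{equation}
Both laws are centered, so \eqref{resolvent} and \eqref{admissible} imply \eqref{kfun}. Let $W$ be given by Lemma \ref{lem-ameur}, and put $\Gamma=(\id-W^\dagger W)^{1/2}$. Since $W1=1$, we have $\Gamma1=0$. The map
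\begin{equation}
(Uf)(y)=\big((Wf)(y),\;w(y)\,\Gamma f\big)
\end{equation}
is an isometry from $L^2(\nu)$ into $L^2(\mu;\bC\oplus L^2(\nu))$, and $U1$ is constant. Define an operator $h\ge0$ on $L^2(\nu)$ by
\begin{equation}
\langle f,hf\rangle=\int(y-c)|f|^2d\nu-\int(y-c)|Wf|^2d\mu .
\end{equation}
This form vanishes at $f=1$, so $h1=0$. Adding the two quadratic forms gives
\begin{equation}
\int y\,|Uf|^2d\mu+\langle f,hf\rangle=\int y\,|f|^2d\nu+(y_0-c)\|\Gamma f\|^2 .
\end{equation}
Lemma \ref{lem-model} with $u_j=U\phi_j$ therefore gives an attainable law $\nu_B$ with $\|B-G\|\le y_0-c$. Let $y_0$ and $c$ tend to $m$ and use closedness.
\end{proof}

\subsection{Optimal tail bound}

Write $V_s=V_s(\mu)$. If $m$ is finite, then $\kappa=\int y^3d\mu$ exists in $(-\infty,+\infty]$.

\begin{theorem}
\label{thm-tail}
Assume \eqref{assume}. For every $t>0$,
\begin{equation}
\label{optimal}
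\lim_{n\to\infty}\cE(\lambda_n\cdot\mu_n,\lambda_nt)=T(t):=\inf_{s\in J}\frac{(1+st)V_s}{t^2+(1+st)^2V_s}.
\end{equation}
We have $T(t)=V/(V+t^2)$ if $m=-\infty$, or if $m$ is finite and $t-V/t\ge\kappa/V$. Otherwise $T(t)<V/(V+t^2)$.
\end{theorem}

\begin{proof}
Denote the fraction in \eqref{optimal} by $T_s(t)$, so that
\begin{equation}
\label{recip}
\frac1{T_s(t)}=1+st+\frac{t^2}{(1+st)V_s}.
\end{equation}

\emph{Upper bound.} For $a\ge0$ with $sa<1$, consider
\begin{equation}
\label{majorant}
f(y)=\frac{(y+a)^2}{1+sy}=(1-sa)^2\frac{y^2}{1+sy}+(2a-sa^2)y+a^2 .
\end{equation}
It is non-negative where $1+sy>0$ and increasing for $y\ge0$. By Theorem \ref{thm-spec}, every attainable $\nu$ satisfies
\begin{equation}
\nu\big([t,\infty)\big)\le\frac{(1+st)\left[a^2+(1-sa)^2V_s\right]}{(t+a)^2}.
\end{equation}
The right side equals $T_s(t)$ when $a/(1-sa)=(1+st)V_s/t$. Now take any sequence of pairs with the prescribed laws. The variables $Z_n/\lambda_n$ have bounded variance, so each subsequence has a further subsequence that converges in law. Applying the above to it gives $\limsup E_n(\lambda_nt)\le T(t)$.

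\emph{Lower bound.} Let $\nu$ be the centered law with mass $\alpha=T(t)$ at $t$ and the rest at $-a$, where $a=\alpha t/(1-\alpha)$. We may assume that $\alpha>0$. By \eqref{recip}, $\alpha(1+st)<1$, that is $sa<1$, for all $s\in J$. Hence $-a\ge m$. A direct computation and \eqref{recip} give
\begin{equation}
\frac1{V_s(\nu)}=\frac{(1+st)(1-sa)}{at}=\frac{1+st}{t^2}\left(\frac1\alpha-1-st\right)\ge\frac1{V_s}.
\end{equation}
So $\nu$ is attainable. Using this with $t'>t$ in place of $t$ shows that the lower limit in \eqref{optimal} is at least $T(t')$. By \eqref{recip}, $T(t')\ge(t/t')^2T(t)$, and we let $t'$ decrease to $t$.

\emph{Comparison with $T_0(t)=V/(V+t^2)$.} There is nothing to prove if $m=-\infty$. Let $m$ be finite and $t-V/t\ge\kappa/V$. Then
\begin{align}
V^2=\left[\int y(y-sV)\,d\mu\right]^2
&\stackrel{a}{\le}V_s\int(y-sV)^2(1+sy)\,d\mu\\
&=V_s\,(V+s\kappa-s^2V^2)\\
&\stackrel{b}{\le}V_sV(1+st)(1-sV/t),
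\end{align}
where $a$ is the Cauchy--Schwarz inequality and $b$ is the assumption on $t$. Substituting in \eqref{recip} gives $1/T_s(t)\le1+t^2/V$ for all $s\in J$.

Finally, let $t-V/t<\kappa/V$. As $s\downarrow0$, we have $(V-V_s)/s=\int y^3(1+sy)^{-1}d\mu\to\kappa$. The right derivative of \eqref{recip} at $s=0$ is thus $(t^2/V)(\kappa/V-t+V/t)$, which is positive or $+\infty$. Hence $T_s(t)<T_0(t)$ for small $s>0$.
\end{proof}

For example, let $\mu_n=\mu$ be uniform on $\{-1,1\}$. Then $V_s=1/(1-s^2)$ and
\begin{equation}
T(t)=\frac{1}{1+\max\{t,t^2\}}.
\end{equation}
For commuting pairs the limit would be $1/2$ for $0<t<1$ and $0$ for $t>1$.

The improvement also has a one-shot form. In the setting of Lemma \ref{lem-res}, let $V'$ be the right side of \eqref{resbound}. Markov's inequality for $f(\tilde Z)$, with $f$ as in \eqref{majorant}, and \eqref{sandwich} give
\begin{equation}
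E(x)\le\frac{(1+sz)\left[a^2+2a+(1-sa)^2V'\right]}{(z+a)^2}+\e^{z-x},\qquad z>0,\quad0\le a<1/s .
\end{equation}

\section{Information transfer over quantum channels}
\label{sec-chan}

Fix a finite centered law $\mu$ on $[-R,R]$ with variance $V>0$ and smallest atom mass $p$. Fix also any tolerances $\eta_n>0$. We say that a pair is \emph{close to $\mu^{*n}$} if its operator $L$ is within $\eta_n$, in operator norm, of an observable whose distribution in $\rho$ is $\mu^{*n}$. The output states below are singular, but their supports are invariant under the comparison operator. The pair is then understood on that support.

The channels that we construct are not tensor powers of a fixed channel. They test the one-shot converses of Ref.~\cite{sw}, with the variance evaluated at the stated input, and they do not conflict with Refs.~\cite{kondra,ct,bt}.

Both constructions start with the same rounding. Take a pair with $D=0$ and write $\sigma=\sum_kb_k\ket k\bra k$. For large $Q$, put
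\begin{equation}
\label{round}
N_k=\lceil Q\rho_{kk}/b_k\rceil,\qquad\sigma'=\diag(\rho_{kk}/N_k).
\end{equation}
Then $Q\sigma'\to\sigma$ as $Q\to\infty$. The quantities of the pair $(\rho,\sigma')$ therefore satisfy $D'-\log Q\to0$, $L'\to L$ and $E'(x)\to E(x)$. For each $n$ we take $Q$ so large that $\|L'-L\|\le\eta_n$ and that rounding changes the quantities below only by factors $1+o(1)$.

\subsection{Classical information}

\begin{theorem}
\label{thm-cq}
Let $\delta>0$. There are cq channels $x\mapsto\rho_x$, indexed by $n$, with Holevo capacity $C_n$ and optimal average output $\bar\sigma$, such that every $(\rho_x,\bar\sigma)$ is close to $\mu^{*n}$ and the following holds. The largest average success probability for sending $M=\lceil\e^{C_n+n\delta}\rceil$ messages in one use is $(1+o(1))V/(n\delta^2)$.
\end{theorem}

\begin{proof}
By Corollary \ref{cor-wolf}, there are pairs with law $\mu^{*n}$ and $E(n\delta)=(1+o(1))V/(n\delta^2)$. Apply \eqref{round}, and take $\bigoplus_k\bC^{N_k}$ as the output space. An input $x$ specifies, for each $k$, an index $1\le j_k\le N_k$ and a sign $\epsilon_k$. Put
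\begin{equation}
U_x\ket k=\epsilon_k\ket{k,j_k},\qquad\rho_x=U_x\rho U_x^\dagger .
\end{equation}
The uniform average of the outputs is $\bar\sigma=\bigoplus_k(\rho_{kk}/N_k)\id$, and $\bar\sigma U_x=U_x\sigma'$. So every $(\rho_x,\bar\sigma)$ is a copy of $(\rho,\sigma')$ on the support of $\rho_x$. All inputs have the same relative entropy $D'$ from $\bar\sigma$, and hence $C_n=D'$.

Cheng's one-shot coding theorem \cite{cheng} states that, for any input distribution $P$ with average output $\bar\sigma$, some code with $M$ messages has average success probability at least $\sum_xP(x)\tr[\rho_x-(M-1)\bar\sigma]^+$. Here this is at least $E'(n\delta)$.

Conversely, for any codewords $x_i$, any POVM $\{\Lambda_i\}$ and any $z>0$,
\begin{equation}
\frac1M\sum_i\tr\rho_{x_i}\Lambda_i\le E'(z)+\frac{\e^{C_n+z}}{M}\le(1+o(1))\frac{nV}{z^2}+\e^{z-n\delta}.
\end{equation}
This is the converse of Ref.~\cite{sw}, and we choose $z=n\delta-2\log n$.
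\end{proof}

\subsection{Quantum information}

\begin{theorem}
\label{thm-q}
Let $\delta>R+\log(1/p)$. There are quantum channels, indexed by $n$, with input dimension $M$, whose outputs $\rho^{AB}$ for the maximally entangled input have the following properties. The pair $(\rho^{AB},\id\otimes\rho^B)$ is close to $\mu^{*n}$, and
\begin{equation}
\label{gap}
\log M-I(A\rangle B)_\rho=n\delta+O(\log n).
\end{equation}
The largest fidelity with the maximally entangled state that a decoder on $B$ can achieve is $(1+o(1))V/(n\delta^2)$.
\end{theorem}

Some lower bound on $\delta$ is unavoidable here, since $\rho^{AB}\le M\,\id\otimes\rho^B$ forces $L\le\log M-I(A\rangle B)_\rho$.

\begin{proof}
Put $t=n\delta$, $\Delta=n(\delta-R)$ and $\alpha=nV/(nV+t^2)$. On $L^2(\mu^{*n})$, whose dimension is polynomial in $n$, let $Y$ be multiplication by $y$ and let $\psi=1$. Put
\begin{equation}
G=t-Y\ge\Delta,\qquad H=G-t^{-1}G\ket\psi\bra\psi G .
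\end{equation}
Then $H\psi=0$. By interlacing, the other eigenvalues of $H$ are at least $\Delta$, so
\begin{equation}
\label{nearpure}
\ket\psi\bra\psi\le\e^{-H}\le\ket\psi\bra\psi+\e^{-\Delta}(\id-\ket\psi\bra\psi).
\end{equation}
Each atom of $\mu^{*n}$ has mass at least $p^n$. Lemma \ref{lem-complete} thus applies to $Y$ and $H$ with $K=1+2\e^{-\Delta}p^{-n}\to1$.

The matrix $H+Y$ has eigenvalue $-nV/t$ on $G\psi$ and eigenvalue $t$ on the orthogonal complement. The projection of $\psi$ onto this complement has squared norm $\alpha$. Choose an eigenbasis of $\sigma$, respecting the direct sum \eqref{completion}, in which $\ket1$ is this projection normalized. By \eqref{nearpure},
\begin{equation}
\rho_{11}=(1+o(1))\alpha,\qquad
\frac{\rho_{11}}{b_1}=(1+o(1))\alpha\e^t,\qquad
\frac{\rho_{kk}}{b_k}\le\e^{t-\Delta}\quad(k\ne1).
\end{equation}
Apply \eqref{round} and put $M=\sum_kN_k$. Then $N_1/M\to1$ and $\log M-D'=t+\log\alpha+o(1)$.

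Let $A$ and $B'$ be copies of $\bigoplus_k\bC^{N_k}$, and let $\Phi_k$ be the standard maximally entangled vector on their $k$-th blocks. Let $X$ be the cyclic shift of the $M$ basis vectors. Put $B=B'F$ and
\begin{equation}
\omega^{AB'}=\sum_{k,l}\rho_{kl}\ket{\Phi_k}\bra{\Phi_l},\qquad
\rho^{AB}=\frac1M\sum_{j=1}^M X_A^j\,\omega^{AB'}X_A^{-j}\otimes\ket j\bra j^F .
\end{equation}
Both marginals of $\omega$ equal $\bigoplus_k(\rho_{kk}/N_k)\id$. Hence $\rho^A$ is maximally mixed, and $\rho^{AB}$ is the Choi state of a channel. On the support of $\rho^{AB}$, the pair $(\rho^{AB},\id\otimes\rho^B)$ is a direct sum of $M$ copies of $(\rho/M,\sigma'/M)$. This proves closeness and \eqref{gap}.

Let the decoder read $j$, measure the block index $k$, and apply $X^j$ to $B'$. Its fidelity is $\sum_k\rho_{kk}N_k/M\ge(1-o(1))\alpha$. Conversely, the test associated with any decoder has weight $1/M$ on $\id\otimes\rho^B$. As in Ref.~\cite{sw}, the fidelity is therefore at most $E'(z)+\e^{D'+z}/M$. Take $z=\log M-D'-2\log n$ and use \eqref{cheb}.
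\end{proof}

\appendix

\section{Proof of Lemmas}

In the proofs of Lemmas \ref{lem-ns} and \ref{lem-res} we scale $\sigma$ so that $D=0$. We give the matrices the Hilbert--Schmidt inner product and put
\begin{equation}
\xi=\rho^{1/2},\qquad\mathsf S(Y)=Y\log\rho-(\log\sigma)Y .
\end{equation}
The map $\mathsf S$ is self-adjoint, with eigenvectors $\ket{f_j}\bra{e_i}$ and eigenvalues $\log(a_i/b_j)$. Its distribution in the unit vector $\xi$ is the law of $Z$.

\begin{proof}[Proof of Lemma \ref{lem-ns}]
The two moments follow from $\mathsf S\xi=L\xi$.

The upper bound follows the argument of Ref.~\cite{ns}. With $\gamma=\e^x$ and $P=P_x$,
\begin{align}
1-E(x)&=\sum_{i,j}\left[a_i|\bra{f_j}(\id-P)\ket{e_i}|^2+\gamma b_j|\bra{f_j}P\ket{e_i}|^2\right]\\
&\ge\sum_{i,j}\frac{a_i\gamma b_j}{a_i+\gamma b_j}\,|\langle f_j|e_i\rangle|^2
\end{align}
by the Cauchy--Schwarz inequality. Hence $E(x)\le\Ex(1+\e^{x-Z})^{-1}\le\Pr\{Z>z\}+\e^{z-x}$.

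The lower bound uses Li's test \cite{li}. Order the $a_i$ increasingly. Let $Q_i$ be the spectral projector of $\sigma$ for the eigenvalues at most $a_i\e^{-z}$, and let $\Lambda$ be the projector onto the span of the vectors $Q_i\ket{e_i}$. Then $\bra{e_i}\Lambda\ket{e_i}\ge\bra{e_i}Q_i\ket{e_i}$, so $\tr\rho\Lambda\ge\Pr\{Z\ge z\}$. The $Q_i$ increase with $i$. The Gram--Schmidt procedure therefore gives an orthonormal basis of the range of $\Lambda$ with at most one vector for each $i$, and that vector lies in the range of $Q_i$. Hence $\tr\sigma\Lambda\le\sum_ia_i\e^{-z}=\e^{-z}$. Finally, $E(x)\ge\tr\Lambda(\rho-\e^x\sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-complete}]
We have $\log\rho-\log\sigma=A\oplus\diag(y)$. The weight of its eigenvalue $y$ in $\rho$ is $(\tr\Pi_y\e^{-H}+r_y)/K=\mu(y)$. Thus $\tr\rho=1$, $D=0$ and the law is $\mu$.

If $H\psi=0$, then $\psi\oplus0$ is an eigenvector of $\rho$ with eigenvalue $1/K$. A unit eigenvector $f$ of $H+A$ with eigenvalue $z$ is an eigenvector of $\sigma$ with eigenvalue $\e^{-z}/K$. These two vectors contribute mass $|\langle f|\psi\rangle|^2/K$ at $z$ to the law of $Z$.
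\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-compress}]
On $L^2(\mu;\bC^k)$, let $A$ be multiplication by $y$ and let $\Pi$ be the projector onto the span of the $u_j$. Put
\begin{equation}
H_N=\sum_jh_j\ket{u_j}\bra{u_j}+N(\id-\Pi).
\end{equation}
Then $H_Nu_0=0$, and for all large $N$,
\begin{equation}
\tr\Pi_y\e^{-H_N}\le\mu(y)\sum_j\e^{-h_j}|u_j(y)|^2+k\e^{-N}<K\mu(y).
\end{equation}
So Lemma \ref{lem-complete} applies. Let $\beta_N$ be the distribution of $H_N+A$ in $u_0$. For non-real $z$, the Schur complement formula gives, on the range of $\Pi$,
\begin{equation}
\Pi(H_N+A-z)^{-1}\Pi=\left[B-z+O(1/N)\right]^{-1}.
\end{equation}
The Stieltjes transform of $\beta_N$ thus converges to that of $\nu_B$, and so $\beta_N\to\nu_B$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-res}]
The inequality $\tilde Z\ge\max\{Z,-\ell\}$ is clear. Since $-L\le\ell$ and the trace of the exponential is monotone,
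\begin{equation}
\Ex\,\e^{-Z}=\tr\sigma=\tr\e^{\log\rho-L}\le\e^\ell .
\end{equation}
Using $\Ex Z=0$ and $u^+\le\e^{u-1}$, we get $0\le\Ex\tilde Z=2\,\Ex(-Z-\ell)^+\le2/\e\le1$.

Put $b=1/s-\ell>0$ and
\begin{equation}
k(z)=\frac1{b+|z+\ell|}=\int_0^\infty\e^{-ub}\,\e^{-u|z+\ell|}\,du .
\end{equation}
Each function $\e^{-u|\cdot|}$ is the characteristic function of a Cauchy law. Hence $bk(z)$ is an average of the functions $\e^{i\tau(z+\ell)}$ over real $\tau$. Since $\e^{i\tau\mathsf S}\xi=\sigma^{-i\tau}\rho^{i\tau}\xi$, it follows that
\begin{equation}
Y:=k(\mathsf S)\xi=F\xi\qquad\text{for a matrix $F$ with }\|F\|\le1/b .
\end{equation}
Let $\mathsf M(Y)=(\log\rho)Y-Y\log\rho$. This map is self-adjoint, and $LY=\mathsf SY+\mathsf MY$. From $\mathsf M\le\e^{\mathsf M}$ and $\e^{\mathsf M}Y=\rho Y\rho^{-1}$, we get
\begin{equation}
\label{passive}
\langle Y,\mathsf MY\rangle\le\tr Y^\dagger\rho Y\rho^{-1}=\tr F^\dagger\rho F\le b^{-2}.
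\end{equation}
Therefore
\begin{align}
\tr\rho(L+1/s)^{-1}
&\stackrel{a}{\ge}2\,\mathrm{Re}\langle\xi,Y\rangle-\langle Y,(L+1/s)Y\rangle\\
&\stackrel{b}{\ge}\Ex\left[2k(Z)-(Z+1/s)k(Z)^2\right]-b^{-2}\\
&\stackrel{c}{\ge}\Ex\,\frac1{\tilde Z+1/s}-b^{-2},
\end{align}
where $a$ follows by completing the square, as $L+1/s>0$, $b$ follows from \eqref{passive}, and $c$ follows from $Z+1/s\le\tilde Z+1/s=1/k(Z)$. Expand both ends by \eqref{resolvent} and divide by $s^3$ to get
\begin{equation}
\Ex\,\frac{\tilde Z^2}{1+s\tilde Z}\le\int\frac{y^2}{1+sy}\,d\pi+\frac{\Ex\tilde Z}{s}+\frac1{s(1-s\ell)^2}.
\end{equation}
This implies \eqref{resbound}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-model}]
Suppose that $\nu_i\to\nu$ and each $\nu_i$ is attainable. At index $n$, use the pair from the sequence that attains $\nu_{i(n)}$. Weak convergence is metrizable, so this attains $\nu$ if $i(n)\to\infty$ slowly enough.

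The law $\nu_B$ is continuous in $B$, so by closedness we may perturb the data. After a unitary change of $u_1,\dots,u_r$ and a small increase of $h$, we may assume that $h=\diag(0,h_1,\dots,h_r)$ with $h_1,\dots,h_r>0$. Bounded continuous functions are dense in $L^2((1+|y|)\,d\mu;\bC^k)$. Approximating and then applying the Gram--Schmidt procedure, we may also assume that the $u_j$ are bounded and continuous.

By \eqref{assume}, the integrals of $\langle u_i,u_j\rangle$ and of $y\langle u_i,u_j\rangle$ against $\mu_n$ converge to those against $\mu$. For large $n$, the Gram--Schmidt procedure in $L^2(\mu_n;\bC^k)$ therefore gives orthonormal functions $u_{j,n}$ with $u_{0,n}=u_0$. They are bounded by a constant $c$ independent of $n$, and the corresponding matrices $B_n$ converge to $B$.

Apply Lemma \ref{lem-compress} to the law $\lambda_n\cdot\mu_n$, the functions $u_{j,n}(y/\lambda_n)$ and the numbers $\lambda_nh_j$, with
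\begin{equation}
K_n=1+\frac1n+c^2\sum_{j=1}^r\e^{-\lambda_nh_j}\to1 .
\end{equation}
The matrix in that lemma is $\lambda_nB_n$. We obtain pairs with laws $\lambda_n\cdot\mu_n$ for which the law of $Z_n/\lambda_n$ is at least $\beta_n/K_n$, where $\beta_n\to\nu_B$. These two laws are within $1-1/K_n$ in total variation. Hence the law of $Z_n/\lambda_n$ converges to $\nu_B$.
\end{proof}

\end{document}
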